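\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{A short proof of a sufficient condition for global solutions in optimal control of semilinear equations with $C^1$--nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a tracking type control problem with control and state constraints for a semilinear elliptic equation in two or three dimensions. For monotone $C^1$--nonlinearities obeying a growth condition, Ahmad Ali, Deckelnick and Hinze showed that a stationary point is a global minimum if a suitable $L^q$--norm of its adjoint state does not exceed an explicit constant, and that it is the only one if the inequality is strict. We give a short proof of this theorem with the same constant and for all of their exponents. After completing a square in the control cost, we eliminate the nonlinearity pointwise by Young's inequality. What remains is the quadratic form of a linear Schr\"odinger operator.
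\end{abstract}

\section{Introduction and problem setting}

The state equation in this note is the Dirichlet problem
\begin{equation}\label{pde}
-\Delta y+\phi(\cdot,y)=u \quad\mbox{in }\Omega,\qquad y=0\quad\mbox{on }\partial\Omega,
\end{equation}
posed in a bounded convex polygon or polyhedron $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$. The Carath\'eodory function $\phi:\bar\Omega\times\mathbb R\to\mathbb R$ is required to satisfy
\begin{equation}\label{mono}
\phi(x,\cdot)\in C^1(\mathbb R),\qquad \phi(x,0)=0,\qquad \phi_y(x,\cdot)\ge0
\end{equation}
for almost every $x$, with $\phi_y(x,\cdot)$ bounded on bounded intervals uniformly in $x$. Each $u\in L^2(\Omega)$ then determines exactly one state $y=\mathcal G(u)\in H^2(\Omega)\cap H^1_0(\Omega)\subset C^0(\bar\Omega)$. We are concerned with the problem
\[
(\mathbb P)\qquad
\begin{array}{l}
\displaystyle\min_{u\in U_{ad}}J(u):=\frac12\|y-y_0\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\[3mm]
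\mbox{subject to } y=\mathcal G(u),\quad y_a\le y\le y_b\mbox{ on }K.
\end{array}
\]
Its data are $y_0\in L^2(\Omega)$, $\alpha>0$, a compact and possibly empty set $K\subset\bar\Omega$, bounds $y_a,y_b\in C^0(\bar\Omega)$, and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\mbox{ a.e.}\}$ with $-\infty\le u_a\le u_b\le\infty$. A control that meets all the constraints is called feasible.

A \emph{stationary point} $(\bar u,\bar y,\bar p,\bar\mu)$ consists of a feasible control $\bar u$, its state $\bar y$, a function $\bar p\in L^2(\Omega)$ and a regular Borel measure $\bar\mu\in\mathcal M(K)$ such that
\begin{align}
&\int_\Omega\bar p\,\bigl(-\Delta v+\phi_y(\cdot,\bar y)v\bigr)\,dx=\int_\Omega(\bar y-y_0)v\,dx+\int_Kv\,d\bar\mu
\quad\forall\,v\in H^2(\Omega)\cap H^1_0(\Omega),\label{adj}\\
&\int_\Omega(\bar p+\alpha\bar u)(u-\bar u)\,dx\ge0\quad\forall\,u\in U_{ad},\label{viu}\\
&\int_K(z-\bar y)\,d\bar\mu\le0\quad\forall\,z\in C^0(K)\mbox{ with }y_a\le z\le y_b.\label{vimu}
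\end{align}
Local minima are stationary under a constraint qualification, see \cite{Casas}. Since $(\mathbb P)$ need not be convex, a further condition is needed to conclude that a stationary point is a global minimum. Ahmad Ali, Deckelnick and Hinze found one in \cite{ADH16} for $d=2$ and $C^2$--nonlinearities. In \cite{ADH19} they extended it to $d\in\{2,3\}$ and to all $\phi$ for which there are $\gamma\in[0,1)$ and $M\ge0$ such that, for almost every $x$,
\begin{equation}\label{growth}
\Bigl|\frac{\phi_y(x,y_2)-\phi_y(x,y_1)}{y_2-y_1}\Bigr|\le M\Bigl(\frac{\phi(x,y_2)-\phi(x,y_1)}{y_2-y_1}\Bigr)^\gamma\qquad\forall\,y_1\ne y_2.
\end{equation}
Here and below $0^0=1$. To state their result, fix an exponent $q$ with
\begin{equation}\label{qcond}
\frac1{1-\gamma}<q<\infty\quad\mbox{if }d=2,\qquad\frac3{2(1-\gamma)}\le q<\infty\quad\mbox{if }d=3,
\end{equation}
and put
\[
t:=\frac{2q(1-\gamma)}{q(1-\gamma)-1},\qquad\theta:=d\Bigl(\frac12-\frac1t\Bigr),\qquad\sigma:=\frac d{2q},\qquad\rho:=\sigma+\gamma.
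\]
By (\ref{qcond}) we have $2<t<\infty$ and $\theta,\rho\in(0,1]$. Let $C_t$ be any constant for which the Gagliardo--Nirenberg inequality
\begin{equation}\label{gn}
\|f\|_{L^t}\le C_t\|f\|_{L^2}^{1-\theta}\|\nabla f\|_{L^2}^\theta\qquad\forall\,f\in H^1_0(\Omega)
\end{equation}
holds, and set
\begin{equation}\label{eta}
\eta:=\Bigl(\frac{1-\gamma}{2-\gamma}\Bigr)^{\gamma-1}M^{-1}C_t^{2(\gamma-1)}\sigma^{-\sigma}\gamma^{-\gamma}(\alpha\rho)^{\frac\rho2}(2-\rho)^{\frac\rho2-1},
\end{equation}
with $\eta=\infty$ if $M=0$.

\begin{Theorem}[{\cite[Theorem 2.5]{ADH19}}]\label{main}
Let (\ref{growth}) and (\ref{qcond}) hold and let $(\bar u,\bar y,\bar p,\bar\mu)$ be a stationary point. If $\|\bar p\|_{L^q}\le\eta$, then $\bar u$ is a global minimum of $(\mathbb P)$. If $\|\bar p\|_{L^q}<\eta$, there is no other global minimum.
\end{Theorem}

For $d=3$ and $q\ge3$ the statement in \cite{ADH19} also asks that $K=\emptyset$, or that $K=\bar\Omega$ and $y_a,y_b\in W^{2,\infty}(\Omega)$. This serves only to guarantee that $\|\bar p\|_{L^q}$ is finite, so we have left it out.

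Our aim is a simpler proof of Theorem \ref{main}. The only earlier proof known to us is that of \cite{ADH19}, which bounds the modulus of an integrated Taylor remainder of $\phi$. There $\phi$ is mollified so that an estimate for $C^2$--functions, \cite[Lemma 7.2]{ADH16}, applies. After a passage to the limit, the remainder is bounded by a product of four factors, one of which still contains $\phi$. Two weighted mean inequalities and an energy estimate then turn this product into a sum.

We instead remove $\phi$ before any norm is estimated. Completing a square replaces the multiplier $\bar p$ by $\bar p-\kappa(y-\bar y)$ with a parameter $\kappa>0$. All terms containing $\phi$ then stand in a single integrand, and Young's inequality bounds it from below by an expression free of $\phi$. No regularization, no lemma from \cite{ADH16,ADH19} and no separate energy estimate are needed. Apart from one-variable calculus and the inequalities of Young and H\"older, we use only (\ref{gn}), which defines the constant $C_t$ in the statement.

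Several ingredients have precedents. The expansion of $J$, the use of the monotone term to control the remainder, and the use of (\ref{gn}) come from \cite{ADH16,ADH19}. Closest to our arrangement is the treatment of the obstacle problem in \cite[Theorem 2.2]{ADHobs}. There a remainder is compared node by node with a multiple of the monotone term, and the proof ends with a quadratic form; see \cite{CW} for related conditions. Multipliers that depend on the state are classical in Krotov's sufficient conditions \cite{Krotov}. The estimate in \S~\ref{sec:norm} is the standard route from (\ref{gn}) to a lower bound of Keller type for a Schr\"odinger operator, see \cite{Keller,CFL}. As for further work on the subject, the technique of \cite{ADH16} is adapted to a tumor growth model in \cite{EK}, semilinear problems with several global minima are constructed in \cite{Pighin}, and quantitative conditions for local optimality in the case $\alpha=0$ are given in \cite{FJ}.

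The proof of Theorem \ref{main} is contained in \S~\ref{sec:cont}. In \S~\ref{sec:disc} we record what the same argument gives for a finite element discretization.

\section{Optimality conditions for $(\mathbb P)$}\label{sec:cont}

Fix a stationary point $(\bar u,\bar y,\bar p,\bar\mu)$, a feasible control $u$ with state $y$, and a number $\kappa>0$. We write
\[
w:=y-\bar y,\qquad g:=\phi(\cdot,y)-\phi(\cdot,\bar y),\qquad\mbox{so that}\quad u-\bar u=-\Delta w+g.
\]
The functions $w$, $g$ and $\phi_y(\cdot,\bar y)$ are bounded. Taking $v=w$ in (\ref{adj}) and $z=y$ in (\ref{vimu}) gives
\[
\frac12\|y-y_0\|_{L^2}^2-\frac12\|\bar y-y_0\|_{L^2}^2\ge\int_\Omega\bar p\,\bigl(-\Delta w+\phi_y(\cdot,\bar y)w\bigr)\,dx+\frac12\|w\|_{L^2}^2.
\]
From (\ref{viu}) and $\frac\alpha2(u-\bar u)^2\ge\kappa w(u-\bar u)-\frac{\kappa^2}{2\alpha}w^2$ we get
\[
\frac\alpha2\|u\|_{L^2}^2-\frac\alpha2\|\bar u\|_{L^2}^2\ge\int_\Omega(\kappa w-\bar p)(-\Delta w+g)\,dx-\frac{\kappa^2}{2\alpha}\|w\|_{L^2}^2.
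\]
When the two inequalities are added, the terms $\bar p\,\Delta w$ cancel, and we are left with
\begin{equation}\label{basic}
J(u)-J(\bar u)\ge\kappa\|\nabla w\|_{L^2}^2+\frac12\Bigl(1-\frac{\kappa^2}\alpha\Bigr)\|w\|_{L^2}^2+\int_\Omega F\,dx,
\end{equation}
where $F:=\kappa wg-\bar p\,\bigl(g-\phi_y(\cdot,\bar y)w\bigr)$.

\subsection{Reduction to a quadratic form}

Let us abbreviate
\[
m:=\frac1{1-\gamma},\qquad c_\kappa:=\frac{M^m}{m(m+1)}\Bigl(\frac\gamma\kappa\Bigr)^{m-1}.
\]
We use Young's inequality in the form
\begin{equation}\label{young}
b\,a^\gamma\le\kappa a+\frac1m\Bigl(\frac\gamma\kappa\Bigr)^{m-1}b^m,\qquad a,b\ge0.
\end{equation}
This is trivial for $\gamma=0$. Otherwise it is $A^\gamma B^{1-\gamma}\le\gamma A+(1-\gamma)B$ with $A=\kappa a/\gamma$ and $B=(\gamma/\kappa)^{m-1}b^m$.

\begin{Lemma}\label{point}
At each point $x$ where (\ref{mono}) and (\ref{growth}) hold, $F\ge-c_\kappa|\bar p|^mw^2$.
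\end{Lemma}

\begin{proof}
Put $a(s):=\phi_y(x,\bar y(x)+sw(x))\ge0$ for $s\in[0,1]$. The right hand side of (\ref{growth}) is bounded on bounded sets and tends to $M\phi_y(x,y_1)^\gamma$ as $y_2\to y_1$. Hence $a$ is Lipschitz continuous and $|a'|\le M|w|a^\gamma$ almost everywhere. By Taylor's formula,
\[
g=w\int_0^1a(s)\,ds,\qquad g-\phi_y(x,\bar y)w=w\int_0^1(1-s)a'(s)\,ds.
\]
Using (\ref{young}) with $b=(1-s)M|\bar p|$ and $\int_0^1(1-s)^m\,ds=\frac1{m+1}$, we conclude that
\[
F\ge w^2\int_0^1\bigl(\kappa a(s)-(1-s)M|\bar p|\,a(s)^\gamma\bigr)\,ds\ge-c_\kappa|\bar p|^mw^2.\qedhere
\]
\end{proof}

Under assumption (\ref{growth}), the lemma turns (\ref{basic}) into
\begin{equation}\label{form}
J(u)-J(\bar u)\ge Q_\kappa(w):=\kappa\|\nabla w\|_{L^2}^2+\frac12\Bigl(1-\frac{\kappa^2}\alpha\Bigr)\|w\|_{L^2}^2-\int_\Omega c_\kappa|\bar p|^mw^2\,dx.
\end{equation}
Thus $\bar u$ is a global minimum as soon as one of the quadratic forms $Q_\kappa$ is nonnegative on $H^1_0(\Omega)$.

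\begin{Example}
For $\phi(y)=y^3$ we have $\gamma=\frac12$, $M=2\sqrt3$, $m=2$ and $c_\kappa=1/\kappa$. In this case Lemma \ref{point} can be read off from the identity
\[
F+\frac1\kappa\,\bar p^2w^2=\kappa w^2\Bigl[\frac34y^2+\Bigl(\frac y2+\bar y-\frac{\bar p}\kappa\Bigr)^2\Bigr].
\]
\end{Example}

\subsection{The condition on $\|\bar p\|_{L^q}$}\label{sec:norm}

It remains to bound $Q_\kappa$ from below. This gives a quantitative version of Theorem \ref{main}.

\begin{Theorem}\label{quant}
Let (\ref{growth}) hold with $M>0$, let $q$ satisfy (\ref{qcond}), and let $(\bar u,\bar y,\bar p,\bar\mu)$ be a stationary point with $\bar p\in L^q(\Omega)$. Set $\kappa:=\sqrt{\alpha\rho/(2-\rho)}$. Then every feasible control $u$ with state $y$ satisfies
\begin{equation}\label{gap}
J(u)-J(\bar u)\ge c_\kappa\bigl(\eta^m-\|\bar p\|_{L^q}^m\bigr)\|y-\bar y\|_{L^t}^2.
\end{equation}
\end{Theorem}

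\begin{proof}
The definitions of the exponents give
\[
\frac mq+\frac2t=1,\qquad\theta=m\sigma,\qquad1-\theta=m(1-\rho).
\]
By H\"older's inequality, the integral in (\ref{form}) is at most $c_\kappa\|\bar p\|_{L^q}^m\|w\|_{L^t}^2$. Since $\frac12(1-\kappa^2/\alpha)=\frac{1-\rho}{2-\rho}$, the other two terms of $Q_\kappa(w)$ add up to
\[
\frac1m\Bigl(\theta\,\frac{\kappa\|\nabla w\|_{L^2}^2}\sigma+(1-\theta)\frac{\|w\|_{L^2}^2}{2-\rho}\Bigr)
\ge\frac1m\Bigl(\frac\kappa\sigma\Bigr)^\theta(2-\rho)^{\theta-1}C_t^{-2}\,\|w\|_{L^t}^2,
\]
where we used $\theta A+(1-\theta)B\ge A^\theta B^{1-\theta}$ and (\ref{gn}). The constant on the right equals $c_\kappa\eta^m$. Indeed, inserting $\alpha\rho=\kappa^2(2-\rho)$ and $\frac{2-\gamma}{1-\gamma}=m+1$ into (\ref{eta}) gives
\[
\eta^m=\frac{m+1}{M^m}\Bigl(\frac\gamma\kappa\Bigr)^{1-m}\Bigl(\frac\kappa\sigma\Bigr)^\theta(2-\rho)^{\theta-1}C_t^{-2}.
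\]
Now (\ref{gap}) follows from (\ref{form}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{pde}), $u\ne\bar u$ implies $y\ne\bar y$. If $M>0$, then $c_\kappa>0$ and both assertions follow from (\ref{gap}). If $M=0$, they follow from (\ref{form}) with $\kappa=\sqrt\alpha$, which reads $J(u)-J(\bar u)\ge\sqrt\alpha\,\|\nabla w\|_{L^2}^2$.
\end{proof}

\begin{Remark}
The form $Q_\kappa$ also yields uniqueness in the borderline case $\|\bar p\|_{L^q}=\eta<\infty$, which Theorem \ref{main} leaves open. Extend $\bar p$ and $w$ by zero to an open ball $D\supset\bar\Omega$. Inequality (\ref{gn}) is invariant under translations and dilations, so it holds on $H^1_0(D)$ with the same constant. The proof of Theorem \ref{quant} therefore shows that $Q_\kappa\ge0$ on $H^1_0(D)$. If $J(u)=J(\bar u)$, then $Q_\kappa(|w|)=Q_\kappa(w)=0$. Hence $|w|$ minimizes $Q_\kappa$ and is a weak solution of
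\[
-\kappa\Delta|w|+\frac{1-\rho}{2-\rho}|w|=c_\kappa|\bar p|^m|w|\ge0\quad\mbox{in }D.
\]
By the strong maximum principle \cite[Theorem 8.19]{GT}, a nonnegative $H^1$--supersolution of the operator on the left that vanishes on a nonempty open subset of $D$ vanishes identically. As $w=0$ in $D\setminus\bar\Omega$, we obtain $w=0$ and $u=\bar u$.
\end{Remark}

\section{Variational discretization}\label{sec:disc}

Being pointwise, Lemma \ref{point} is compatible with the numerical integration used in \cite[\S~3]{ADH19}. Let $d=2$, let $X_{h0}\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a triangulation of $\Omega$, and let $I_h$ denote nodal interpolation. We suppose that (\ref{mono}) and (\ref{growth}) hold at every node. The discrete state $y_h\in X_{h0}$ of a control $u$ solves
\begin{equation}\label{stateh}
\int_\Omega\nabla y_h\cdot\nabla v_h+I_h[\phi(\cdot,y_h)v_h]\,dx=\int_\Omega uv_h\,dx\qquad\forall\,v_h\in X_{h0}.
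\end{equation}
Problem $(\mathbb P_h)$, with cost $J_h$, is obtained from $(\mathbb P)$ by replacing $y$ with $y_h$ and $K$ with a set $\mathcal N_h$ of nodes. Its stationary points $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ are defined as before, except that $\bar p_h\in X_{h0}$ and (\ref{adj}) becomes
\begin{equation}\label{adjh}
\int_\Omega\nabla\bar p_h\cdot\nabla v_h+I_h[\phi_y(\cdot,\bar y_h)\bar p_hv_h]\,dx=\int_\Omega(\bar y_h-y_0)v_h\,dx+\int_{\mathcal N_h}v_h\,d\bar\mu_h\quad\forall\,v_h\in X_{h0}.
\end{equation}

\begin{Theorem}\label{disc}
In this setting, let $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ be a stationary point of $(\mathbb P_h)$. Suppose that for some $\kappa>0$ the form
\[
Q_{\kappa,h}(v_h):=\kappa\|\nabla v_h\|_{L^2}^2+\frac12\Bigl(1-\frac{\kappa^2}\alpha\Bigr)\|v_h\|_{L^2}^2-c_\kappa\int_\Omega I_h\bigl[|\bar p_h|^mv_h^2\bigr]\,dx
\]
is positive semidefinite on $X_{h0}$. Then $\bar u_h$ is a global minimum of $(\mathbb P_h)$. It is the only one if the form is positive definite.
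\end{Theorem}

\begin{proof}
Let $u$ be feasible and $w_h:=y_h-\bar y_h$. We repeat the derivation of (\ref{basic}), testing (\ref{adjh}) with $w_h$ and the difference of the equations (\ref{stateh}) with $\kappa w_h-\bar p_h$. This time we keep the completed square. The last integrand in (\ref{basic}) becomes $I_hF$, with $F$ formed from the discrete functions. The nodal basis functions are nonnegative, so Lemma \ref{point} applied at the nodes gives
\[
J_h(u)-J_h(\bar u_h)\ge Q_{\kappa,h}(w_h)+\frac\alpha2\Bigl\|u-\bar u_h-\frac\kappa\alpha w_h\Bigr\|_{L^2}^2\ge0.
\]
If the form is definite, $J_h(u)=J_h(\bar u_h)$ forces first $w_h=0$ and then $u=\bar u_h$.
\end{proof}

Theorem \ref{disc} is a test on a single sparse symmetric matrix and involves no interpolation constant. It is a different criterion from the discrete norm condition of \cite[Theorem 3.1]{ADH19}, which we do not reprove here.

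\end{document}
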